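\documentclass[1p,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\allowdisplaybreaks

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\setD}{\mathcal{D}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\upd}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\begin{frontmatter}

\title{Finite prediction horizons suffice in price-taking aggregative games exactly when the price map is monotone or a gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

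\begin{abstract}
Infinite-horizon aggregative games are considered in which price-taking players schedule tasks on overlapping windows of bounded length, under arbitrary compact convex constraints. Unit prices are a fixed continuous function of a bounded total load. It is proved that a finite prediction horizon can keep the regret of every task below any given tolerance, for every window length and uniformly over the constraints, if and only if the price map is monotone or is the gradient of a possibly nonconvex function. In both cases a replanning scheme with dry friction succeeds. For Lipschitz prices it attains regret $\eps$ with horizon $O(1/\eps)$, regardless of periods and population size, and this order is optimal for an explicit analytic potential. Every other price map can simulate arbitrary networks of Lipschitz maps, and then no finite horizon guarantees a certain fixed accuracy. The same boundary governs games of period $T$ with private constraints. At a fixed small accuracy, the worst-case communication needed to reach equilibrium is at most linear in $T$ inside the two classes and exponential in $T$ outside them.
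\end{abstract}

\end{frontmatter}

\section{Introduction}
Users of a shared network carry out their tasks in time windows that overlap. The best schedule for one task depends on the prices in its window. These depend on tasks that start a little later, which depend in turn on later ones. Receding-horizon coordination rests on the premise that this chain can be cut after finitely many steps at little cost to any player.

\citet{Fele} studied such games under periodic constraints with different offsets. They proved that a receding-horizon scheme approaches the periodic equilibria if its updates decrease a suitable Lyapunov function. Their horizon is a common period of all players, which is the least common multiple when individual periods differ. They remark that their hypotheses reach beyond potential games, and they leave non-periodic tasks for future work. This raises a basic question: for which games does the premise hold at all?

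This paper answers the question when players pay price times consumption. The price map is regarded as a fixed feature of the infrastructure, while the users may bring any compact convex constraints. Two classical families of price maps admit a finite horizon, and there are no others.

Section~\ref{sec:game} describes the model and states the classification. Section~\ref{sec:rh} constructs the receding-horizon scheme, and Section~\ref{sec:nec} treats the remaining price maps. Section~\ref{sec:ex} applies the results to data routing and Section~\ref{sec:conc} concludes. Three proofs are deferred to the appendices.

\subsection{Relevant work - Potential and monotone games}
Most algorithms for Wardrop equilibria rely either on a potential \citep{Beckmann} or on monotonicity \citep{Smith,Dafermos}; see \citet{Paccagnan} for aggregative games. Several results indicate that these structures are hard to dispense with. \citet{Cai} showed that polymatrix games mixing coordination and zero-sum edges are PPAD-complete, and \citet{Klimm} proved PPAD-hardness for multi-class Wardrop equilibria. In these reductions the costs are part of the constructed instance. Closer in form to the present result, \citet{Harks} characterized the non-separable resource costs that guarantee a pure Nash equilibrium for all discrete strategy sets. In the convex setting studied here an equilibrium always exists, and the issue is the information needed to play it.

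Exponential communication bounds for fixed points were developed by \citet{RW}, \citet{BR} and \citet{GKP}. A theorem of the last paper is used below.

\subsection{Relevant work - Prediction horizons and locality}
Receding-horizon games have been applied to demand-side management by \citet{Hall}. Recent closed-loop analyses concern potential games \citep{Patra}, strongly monotone games \citep{Tatarenko} and linear-quadratic games \citep{Salizzoni}. \citet{Cohen} prove turnpike estimates under displacement monotonicity. Such results make the monotone case of the classification the expected one. They do not characterize the price maps for which some finite horizon works under all constraints.

For nonconvex potentials, the closest work is that of \citet{Balliu}. They solve local potential problems with finitely many labels on bounded-degree graphs within a polylogarithmic radius. They prevent long cascades of corrections by optimizing whole regions and then demanding a larger gain from later changes. The scheme below shares this idea. It treats continuous strategies on an infinite time line, covers monotone games by the same inequality, and attains the optimal worst-case order.

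Other ingredients also have precedents. The friction penalty is that of Ekeland's principle \citep{Ekeland}, and its analysis is a discrete form of the energy method for compactly supported solutions \citep{Diaz}. The one-way coupling of Section~\ref{sec:nec} adds a symmetric interaction to an asymmetric one. This is in the spirit of \citet{Cai} and of the unilateralization of amplifiers by \citet{Mason}.

\subsection{Novel contributions}
For price-taking players with compact convex constraints, the following results are obtained.
\begin{itemize}
\item A classification of all continuous price maps. Finite horizons, local adaptation to changes, and polynomial communication at fixed accuracy are each possible exactly when the map is monotone or a gradient (Theorem~\ref{thm:main}).
\item A receding-horizon scheme that needs neither periodicity nor convexity of the potential. Its horizon is $O(1/\eps)$ for Lipschitz maps in the two classes (Theorem~\ref{thm:rh}), with a matching lower bound for one analytic potential (Proposition~\ref{prop:sharp}).
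\item A simulation theorem. Any continuous price map outside the two classes implements, to any fixed accuracy, every network of Lipschitz maps through the choice of constraints alone (Theorem~\ref{thm:sim}).
\end{itemize}

\paragraph{Notation}
Time slots are indexed by $\N=\{0,1,\dots\}$. The symbols $\ip{\cdot}{\cdot}$ and $|\cdot|$ denote the Euclidean inner product and norm. For signals they include summation over time. A map on $\R^m$ is applied to a signal slot by slot.

\section{Infinite-horizon Game with Overlapping Tasks}
\label{sec:game}
There are $m$ resources, whose loads are normalized to lie in $\setD=[0,1]^m$. The only standing hypothesis on prices is the following.

\begin{assum}
\label{as:cont}
The price map $\pi:\setD\to\R^m$ is continuous.
\end{assum}

The map $\pi$ is \emph{monotone} if $\ip{\pi(\sigma)-\pi(\sigma')}{\sigma-\sigma'}\ge0$ for all $\sigma,\sigma'\in\setD$. It is a \emph{gradient} if $\pi=\nabla\Phi$ for some $\Phi\in C^1(\setD)$, which need not be convex.

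\begin{defn}
A \emph{task} $i$ of width $\eta$ consists of a release time $t_i\in\N$ and a nonempty compact convex set $X_i$ of schedules $x_i:\N\to\R^m_+$ that vanish outside $\{t_i,\dots,t_i+\eta-1\}$. A \emph{stream} of width $\eta$ is a finite list of such tasks for each release time, such that the load $\sigma_x(t)=\sum_i x_i(t)$ belongs to $\setD$ for all $t$ and all profiles $x\in\prod_iX_i$.
\end{defn}

\subsection{Equilibria and Prediction Horizons}
Task $i$ pays $\ip{\pi(\sigma_x)}{x_i}$. As in \citet{Fele}, prices are taken as given when a deviation is evaluated. The regret of task $i$ is therefore
\begin{equation}
\label{eq:regret}
r_i(x)=\max_{v\in X_i}\ip{\pi(\sigma_x)}{x_i-v}.
\end{equation}

\begin{defn}
\label{def:eq}
A profile $x$ is an \emph{$\eps$-equilibrium} if $\sum_{i:\,t_i=t}r_i(x)\le\eps$ for every $t\in\N$.
\end{defn}

Every stream has an exact equilibrium, by Kakutani's theorem on finite truncations and a diagonal argument. Splitting a task into $n$ copies with sets $X_i/n$ changes neither the attainable loads nor the total regret. The lower bounds below therefore also apply to populations of arbitrarily small players.

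\begin{defn}
A \emph{policy} assigns a profile to every stream of width $\eta$. It has \emph{horizon} $H$ if each $x_i$ is determined by the tasks released up to time $t_i+H$. It is \emph{$H$-local} if each $x_i$ is determined by the tasks released between $t_i-H$ and $t_i+H$.
\end{defn}

Any deterministic receding-horizon scheme that sees $H$ slots ahead and produces feasible schedules is a policy of horizon $H+\eta$. This holds whatever its memory, terminal costs or computing power, and even if it revises tasks in progress.

\begin{rem}
Definition~\ref{def:eq} protects every task, like the period-by-period equilibrium condition of \citet{Fele}. This matters for the horizon results. A small long-run \emph{average} of the regrets can be obtained for any $\pi$ by solving long blocks separately and sacrificing the tasks at their ends.
\end{rem}

\subsection{Periodic Constraints}
A \emph{periodic game} has $N$ players, each of whom repeats one task with period $T$. For periodic strategies the offsets are removed by a cyclic rotation of each constraint set. The game is thus given by nonempty compact convex sets $X_1,\dots,X_N\subset(\R^m_+)^T$ with $\sum_iX_i\subseteq\setD^T$. With $r_i$ evaluated over one period, the \emph{gap} of a periodic profile is its average regret per slot,
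\[
G(x)=\frac1T\sum_{i=1}^Nr_i(x).
\]

In this setting the future is known, but the constraints are private. In a \emph{protocol}, player $i$ knows $\pi$, $N$, $T$, $\eps$ and $X_i$. The players broadcast bits, possibly using shared randomness, and each then selects some $x_i\in X_i$. The protocol \emph{reaches gap $\eps$} if, in every game, $G(x)\le\eps$ with probability at least $2/3$. Messages to and from a coordinator, including price signals, count as broadcasts.

\subsection{Classification of the Price Maps}
\begin{thm}
\label{thm:main}
Under Assumption~\ref{as:cont}, the following are equivalent.
\begin{enumerate}[(a)]
\item The map $\pi$ is monotone or a gradient.
\item For every $\eta\ge1$ and $\eps>0$, some policy of finite horizon returns an $\eps$-equilibrium of every stream of width $\eta$.
\item For every $\eta\ge1$ and $\eps>0$, some $H$-local policy with $H<\infty$ does so.
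\item For every $\eps>0$ there is $C$ such that, for all $N$ and $T$, some protocol reaches gap $\eps$ with at most $CN^4T$ bits.
\end{enumerate}
If (a) fails, there are $\eta_0,\eps_0,c>0$, depending only on $\pi$, with two properties. No policy of finite horizon returns an $\eps_0$-equilibrium of every stream of width $\eta_0$. For $N=2$ and large $T$, every protocol that reaches gap $\eps_0$ uses at least $2^{cT}$ bits in the worst case.
\end{thm}
\begin{proof}
Theorem~\ref{thm:rh} shows that (a) implies (c), and (c) implies (b) by definition. Proposition~\ref{prop:protocol} shows that (a) implies (d). If (a) fails, Propositions~\ref{prop:horizon} and~\ref{prop:comm} give the two final assertions, which contradict (b) and (d).
\end{proof}

\section{Receding-horizon framework with dry friction}
\label{sec:rh}
In this section $\pi$ is monotone or a gradient. The scheme first solves long blocks of tasks in isolation. It then repairs the junctions between blocks, charging a small amount per unit of distance from the first solution. The main point is that a repair dies out \emph{exactly} within a bounded distance.

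\subsection{The update mapping}
Call $\{k\eta,\dots,(k+1)\eta-1\}$ \emph{stage} $k$, and let \emph{group} $k$ consist of the tasks released in it. Let $Z_k=\sum_iX_i$, where the sum runs over the group and an empty sum is $\{0\}$. This set is compact and convex. Its elements are supported on stages $k$ and $k+1$, so its diameter is at most
\[
R=\sqrt{2m\eta}.
\]
A \emph{plan} is a sequence $z=(z_k)$ with $z_k\in Z_k\cup\{0\}$. Its load $\sigma_z=\sum_kz_k$ takes values in $\setD$, because schedules are nonnegative. The prices faced by group $k$ depend only on $z_{k-1}$, $z_k$ and $z_{k+1}$.

\begin{defn}[Update with friction]
Let $I$ be a finite interval of groups, $\bar z$ a plan and $\lambda\ge0$. The plan $z=\upd_\lambda(I,\bar z)$ agrees with $\bar z$ outside $I$ and is chosen on $I$ as follows.
\begin{itemize}
\item If $\pi$ is monotone, it is any solution of
\begin{equation}
\label{eq:br}
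z_k\in\argmin_{v\in Z_k}\ \ip{\pi(\sigma_z)}{v}+\lambda|v-\bar z_k|\qquad\forall k\in I.
\end{equation}
\item Otherwise $\pi=\nabla\Phi$, and it is a global minimizer over $\prod_{k\in I}Z_k$ of $E(z)+\lambda\sum_{k\in I}|z_k-\bar z_k|$. Here $E(z)=\sum_t\Phi(\sigma_z(t))$, summed over the stages reached by the groups in $I$.
\end{itemize}
Ties are broken by a fixed rule that uses only the data of this finite problem.
\end{defn}

A solution of \eqref{eq:br} exists by Kakutani's theorem. In the second case, \eqref{eq:br} is the first-order condition for a minimum. Hence \eqref{eq:br} holds in both cases.

\subsection{Control Design and Implementation}
\label{sec:design}
Fix $\lambda>0$ and an even integer $B\ge2$. For $q\in\N$ define the \emph{block} $\setB_q=\{2qB,\dots,2(q+1)B-1\}$ and the \emph{seam} $\setS_q=\setB_q+B$. The seam consists of the second half of $\setB_q$ and the first half of $\setB_{q+1}$. The policy has three steps.
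\begin{enumerate}
\item \emph{Prediction.} On each block $\setB_q$, let $\bar z$ be given by $\upd_0(\setB_q,0)$.
\item \emph{Repair.} For each seam, compute $z^q=\upd_\lambda(\setS_q,\bar z)$.
\item \emph{Implementation.} Put $z^*_k=z^q_k$ for $k\in\setS_q$, and $z^*_k=\bar z_k$ for $k<B$. Split each $z_k^*$ into schedules $x_i\in X_i$ by a fixed rule.
\end{enumerate}
In real time, the planner adds one block to its prediction every $2B$ stages, repairs the new seam and implements it. Friction is only a planning device and does not enter the regret \eqref{eq:regret}.

The schedules in $\setS_q$ depend only on the tasks in $\setB_q\cup\setB_{q+1}$. The policy is therefore $3B\eta$-local.

\subsection{Propagation and equilibrium results}
Define the modulus of continuity of the prices over one stage,
\[
\omega(d)=\max\{|\pi(\sigma)-\pi(\sigma')|:\ \sigma,\sigma'\in\setD^\eta,\ |\sigma-\sigma'|\le d\}.
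\]
It is nondecreasing and tends to zero with $d$. If $\pi$ is $L$-Lipschitz, then $\omega(d)\le Ld$.

Fix a seam and write $z=z^q$. In the next two lemmas its groups are renumbered $1,\dots,2B$, starting from either end, and $0$ denotes the outer neighbour of group $1$. Groups $0,\dots,B$ then lie in a single block. Put
\[
d_k=|z_k-\bar z_k|,\qquad S_n=d_1+\dots+d_n,\qquad S_0=0.
\]

\begin{lem}
\label{lem:energy}
For $1\le n\le B-1$,
\begin{equation}
\label{eq:energy}
\lambda S_n\le d_n\,\omega(d_{n+1}).
\end{equation}
\end{lem}
\begin{proof}
Let $z'$ equal $z$ on groups $1,\dots,n$ and $\bar z$ elsewhere. Let $z''$ equal $\bar z$ on these groups and $z$ elsewhere. Write $\bar\sigma=\sigma_{\bar z}$ and
\[
u=\sum_{k=1}^n(z_k-\bar z_k),\qquad v=\sum_{k=n+1}^{2B}(z_k-\bar z_k).
\]
The loads of $z'$, $z''$ and $z$ are $\bar\sigma+u$, $\bar\sigma+v$ and $\bar\sigma+u+v$. By convexity of $\setD$, the function
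\[
\chi(s)=\ip{\pi(\bar\sigma+su)-\pi(\bar\sigma+su+v)}{u},\qquad s\in[0,1],
\]
is well defined. Only slots where both $u$ and $v$ are nonzero contribute to it. These lie in the stage shared by groups $n$ and $n+1$, on which $u$ and $v$ have norms at most $d_n$ and $d_{n+1}$. Hence $\chi(s)\le d_n\omega(d_{n+1})$.

The stages reached by groups $1,\dots,n$ carry load only from groups $0,\dots,n+1$, which belong to one block. On these stages, $\bar\sigma$ is thus the load of the isolated block solved in the prediction step.

\textit{Monotone case:} Compare $z_k$ with $\bar z_k$ in \eqref{eq:br} and sum over $k=1,\dots,n$. This gives $\lambda S_n\le-\ip{\pi(\bar\sigma+u+v)}{u}$. Condition \eqref{eq:br} for the prediction step, followed by monotonicity, gives
\[
0\le\ip{\pi(\bar\sigma)}{u}\le\ip{\pi(\bar\sigma+u)}{u}.
\]
Adding the two inequalities yields $\lambda S_n\le\chi(1)$.

\textit{Gradient case:} Optimality of the repair gives $E(z)+\lambda S_n\le E(z'')$. Optimality of the prediction gives $E(\bar z)\le E(z')$. Therefore
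\[
\lambda S_n\le[E(z')-E(\bar z)]-[E(z)-E(z'')]=\int_0^1\chi(s)\,ds.\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:reach}
The two end groups of the seam are unchanged by the repair if either of the following holds:
\begin{enumerate}[(i)]
\item $B>2+R\,\omega(R)/(\lambda\rho)$ for some $\rho>0$ with $\omega(\rho)<\lambda$;
\item $\pi$ is $L$-Lipschitz, $L>0$, and $B>4LR/\lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that $d_1>0$. Then $S_n>0$ for $n\ge1$, and \eqref{eq:energy} shows that $d_n>0$ for $1\le n\le B-1$.

\textit{Condition (i):} Since $S_n\ge d_n$, \eqref{eq:energy} gives $\omega(d_{n+1})\ge\lambda$, and so $d_{n+1}>\rho$. Taking $n=B-1$ in \eqref{eq:energy}, we obtain $\lambda(B-2)\rho\le\lambda S_{B-1}\le R\,\omega(R)$. This contradicts (i).

\textit{Condition (ii):} With $h=\lambda/L$, \eqref{eq:energy} gives $d_{n+1}\ge h+hS_{n-1}/d_n$. Hence
\[
S_{n+1}\ge S_{n-1}+d_n+\frac{hS_{n-1}}{d_n}+h\ge\big(\sqrt{S_{n-1}}+\sqrt h\big)^2.
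\]
Applying this for $n=1,3,\dots,B-1$ gives $S_B\ge hB^2/4$. Since $S_B\le BR$, it follows that $B\le4LR/\lambda$. This contradicts (ii).
\end{proof}

\begin{thm}
\label{thm:rh}
Let $\pi$ be continuous and either monotone or a gradient. For every $\eta\ge1$ and $\eps>0$ there is an $H$-local policy, with $H<\infty$, that returns an $\eps$-equilibrium of every stream of width $\eta$. It also ensures $r_i(x)\le\eps\diam(X_i)/R$ for every task. If $\pi$ is $L$-Lipschitz, one can take
\[
H\le\frac{24\,mL\eta^2}{\eps}+6\eta.
\]
\end{thm}
\begin{proof}
Constant prices need no coordination, so assume that $\pi$ is not constant. Use the policy of Section~\ref{sec:design} with $\lambda=\eps/R$ and with $B$ as in Lemma~\ref{lem:reach}.

No end group of a seam moves. Thus a group $k\in\setS_q$ faces the same prices under $z^*$ as under $z^q$, and a group $k<B$ faces the prices of its isolated block. By \eqref{eq:br} and the triangle inequality,
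\[
\ip{\pi(\sigma_x)}{z_k^*-v}\le\lambda|z^*_k-v|\qquad\forall v\in Z_k,\ \forall k\in\N.
\]
The maximum of the left side over $v$ is the total regret of group $k$, which is therefore at most $\lambda R=\eps$. Choosing $v=z_k^*-x_i+x_i'$ with $x_i'\in X_i$ gives the individual bound.

In the Lipschitz case, the least even $B$ satisfying (ii) is at most $8mL\eta/\eps+2$, and $H=3B\eta$.
\end{proof}

The horizon depends on the length of the windows, but not on any periods or on the number of players. Moreover, adding, removing or modifying a task leaves unchanged the schedules of all tasks released more than $H$ slots away.

The order $1/\eps$ cannot be improved over the class of smooth potentials.

\begin{prop}
\label{prop:sharp}
There are a real-analytic gradient map $\pi$ on $[0,1]^3$ and $c>0$ such that every policy returning an $\eps$-equilibrium of all streams of width $2$ has horizon at least $c/\eps-1$.
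\end{prop}
\begin{proof}
See \ref{app:sharp}.
\end{proof}

For periodic games, classical first-order methods give the required protocol.

\begin{prop}
\label{prop:protocol}
Let $\pi$ be continuous and either monotone or a gradient, and let $\eps>0$. A deterministic protocol reaches gap $\eps$ with $O(N^3T\log 2N)$ bits, where the constant depends only on $\pi$ and $\eps$.
\end{prop}
\begin{proof}
See \ref{app:protocol}.
\end{proof}

\section{Price maps outside the two classes}
\label{sec:nec}
If $\pi$ is not a gradient, two tasks can influence each other unequally. If $\pi$ is not monotone, small changes can be amplified. The two defects may occur at unrelated loads, but a task that spans several slots can exploit both. The result is a one-way connection between tasks, which can be pointed from the future to the past.

\subsection{Simulation of networks}
A \emph{$\Lambda$-network} is a finite directed multigraph without loops or isolated nodes, whose edges are called \emph{wires}, together with a $\Lambda$-Lipschitz map
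\[
F_i:[-1,1]^{\mathrm{in}(i)}\to[-1,1]^{\mathrm{out}(i)}
\]
at each node $i$. Here $\mathrm{in}(i)$ and $\mathrm{out}(i)$ are the sets of incoming and outgoing wires, and $n_i$ denotes their total number. A node without incoming wires carries a constant.

\begin{thm}
\label{thm:sim}
Let $\pi$ be continuous and neither monotone nor a gradient. For all $\Lambda,\alpha>0$ there are an integer $w$ and $\eps_1>0$ with the following property. Take any $\Lambda$-network and assign pairwise disjoint intervals of $w$ slots to its wires. Then there are nonempty compact convex sets $X_i$ of nonnegative schedules, one for each node, such that:
\begin{enumerate}[(i)]
\item $X_i$ is supported on the slots of the wires at $i$ and depends only on $F_i$ and these slots, and all total loads lie in $\setD$;
\item each $x_i\in X_i$ determines a signal $y_e\in[-1,1]$ for every $e\in\mathrm{out}(i)$;
\item for every profile $x$ and node $i$,
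\begin{equation}
\label{eq:sim}
r_i(x)\le\eps_1n_i\quad\Longrightarrow\quad\big|y_{\mathrm{out}(i)}-F_i(y_{\mathrm{in}(i)})\big|\le\alpha\sqrt{n_i}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
See \ref{app:sim}.
\end{proof}

\subsection{Horizon and communication lower bounds}
\begin{prop}
\label{prop:horizon}
Let $\pi$ be continuous and neither monotone nor a gradient. There are $\eta_0$ and $\eps_0>0$ such that no policy of finite horizon returns an $\eps_0$-equilibrium of every stream of width $\eta_0$.
\end{prop}
\begin{proof}
Apply Theorem~\ref{thm:sim} with $\Lambda=2$ and $\alpha=1/3$, and put $\eta_0=2w$ and $\eps_0=\eps_1$. Given $H$, choose $n\ge2$ with $(n-1)w>H$.

Take nodes $0,\dots,n$. For $j=1,\dots,n$, wire $j$ runs from node $j$ to node $j-1$ and occupies slots $(j-1)w,\dots,jw-1$. Node $n$ carries a constant $b\in\{-1,1\}$. Nodes $1,\dots,n-1$ carry the map $v\mapsto\max\{-1,\min\{1,2v\}\}$. Release task $0$ at time $0$ and task $j\ge1$ at time $(j-1)w$. The two values of $b$ give two streams of width $\eta_0$ that differ only in task $n$.

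In an $\eps_0$-equilibrium, \eqref{eq:sim} gives $by_n\ge2/3$. If $by_{j+1}\ge1/2$ for some $1\le j<n$, then $F_j(y_{j+1})=b$, and hence $by_j\ge1-\sqrt2/3>1/2$. By induction $y_1$ has the sign of $b$. But $y_1$ is determined by the schedule of task $1$, which is the same in both streams under a policy of horizon $H$.
\end{proof}

A randomized policy likewise fails with probability at least $1/2$ on one of the two streams. The construction can also be repeated with period $T=nw$. On such periodic streams, a guarantee for every task requires a horizon of at least $T-w$, although all windows have length $2w$.

The second lower bound uses the following result, rescaled to the cube $[-1,1]^n$.

\begin{thm}[{\citealp[Corollary~1.3, $p=2$]{GKP}}]
\label{thm:gkp}
There are constants $\Lambda_0,\beta>0$ for which the following problem has randomized communication complexity $2^{\Omega(n)}$. Two parties hold $\Lambda_0$-Lipschitz maps $f_1,f_2:[-1,1]^n\to[-1,1]^n$, one each. They must output $u\in[-1,1]^n$ with $|u-\frac12(f_1(u)+f_2(u))|\le\beta\sqrt n$.
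\end{thm}

\begin{prop}
\label{prop:comm}
Let $\pi$ be continuous and neither monotone nor a gradient. There is $\eps_0>0$ such that reaching gap $\eps_0$ in two-player games of period $T$ requires $2^{\Omega(T)}$ bits.
\end{prop}
\begin{proof}
Apply Theorem~\ref{thm:sim} with $\Lambda=1+\Lambda_0$ and $\alpha=\beta/(2\sqrt3(1+\Lambda))$. Put $\eps_0=\eps_1/(2w)$. For $T\ge3w$ let $n=\lfloor T/(3w)\rfloor$, so that $3nw\le T\le6nw$.

Given $f_1$ and $f_2$ as in Theorem~\ref{thm:gkp}, form a network with $n$ wires from node $2$ to node $1$ and $2n$ wires in the other direction. Its maps are
\[
F_1(u)=(u,f_1(u)),\qquad F_2(v,v')=\tfrac12\big(f_2(v)+v'\big).
\]
Both are $\Lambda$-Lipschitz, and $F_2\circ F_1=\frac12(f_1+f_2)$. The wires fit into one period, and party $i$ can construct $X_i$ without communication.

If $G(x)\le\eps_0$, then $r_i(x)\le\eps_0T\le3n\eps_1=\eps_1n_i$ for both players. Applying \eqref{eq:sim} at both nodes shows that $u=y_{\mathrm{out}(2)}$ satisfies
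\[
|u-F_2(F_1(u))|\le(1+\Lambda)\alpha\sqrt{3n}=\tfrac12\beta\sqrt n.
\]
Party $2$ knows $u$. By announcing it on a sufficiently fine fixed grid, with $O(n)$ further bits, it solves the problem of Theorem~\ref{thm:gkp}.
\end{proof}

In particular, for these price maps, a scheme that exchanges polynomially many bits per step needs exponentially many steps, in the worst case, before its periodic plan has gap $\eps_0$.

\section{Example}
\label{sec:ex}
Consider data routing on a network whose links are priced separately, each link possibly carrying several classes of traffic. A schedule lists the load that a task places on each link and class in each slot. The map $\pi$ is the product of the link maps, so it is monotone, or a gradient, exactly when all of them are. By Theorem~\ref{thm:main}, finite horizons suffice if and only if \emph{all links are monotone or all links are gradients}.

\subsection{Single-class and first-come-first-served links}
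Every continuous function of one variable is a gradient. Theorem~\ref{thm:rh} thus covers the routing game of \citet{Fele} with arbitrary non-periodic transfers of bounded width and load. The link prices need not be increasing, so volume discounts are allowed.

Now let a link be an $M/M/1$ queue of unit service rate. Two classes arrive at rates $\nu\sigma_1$ and $\nu\sigma_2$, where $0<\nu<1/2$, and each pays its mean delay. Write
\[
A=1-\nu\sigma_1,\qquad A'=1-\nu\sigma_1-\nu\sigma_2.
\]
Under first-come-first-served scheduling both prices equal $1/A'$. This is the gradient of $-\nu^{-1}\log A'$, and a horizon $O(1/\eps)$ suffices.

\subsection{Priority links}
If class $1$ has preemptive priority, the mean delays are $\pi_1=1/A$ and $\pi_2=1/(AA')$ \citep{Kleinrock}. The Jacobian is
\[
D\pi=\nu\begin{pmatrix}1/A^2&0\\ (A+A')/(AA')^2&1/(AA'^2)\end{pmatrix}.
\]
It is not symmetric. Its symmetric part has negative determinant whenever $(A+A')^2>4AA'^2$. This holds at every nonzero load, because $(A+A')^2\ge4AA'$ and $A'<1$.

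A single priority link therefore places the network outside both classes, however light the traffic. The streams that witness this use general convex constraints linking the two classes. No claim is made that fixed-volume transfers alone produce the failure.

\section{Conclusions}
\label{sec:conc}
For price-taking players who pay price times consumption and may have arbitrary compact convex constraints, monotonicity and the existence of a potential are the only two structures that permit receding-horizon coordination with a guarantee for every task. Under either one, dry friction confines each repair to a bounded interval. Without both, a present schedule can be dictated by an arbitrarily distant task, and periodic games can require exponential communication.

Theorem~\ref{thm:rh} bounds information rather than running time, since for nonconvex potentials its updates are global minimizations. The best order of the horizon for each individual price map is not determined here. Neither is the classification for restricted families of constraints or for general stage costs.

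\appendix
\section{Proof of Theorem \ref{thm:sim}.}
\label{app:sim}
\textit{Step 1: two Jacobians.} By continuity, monotonicity fails at some pair of interior points of $\setD$. There is also a triangle in the interior around which $\pi$ has nonzero circulation. Otherwise $\Phi(\sigma)=\int_0^1\ip{\pi(s\sigma)}{\sigma}ds$ would be a potential.

Let $\varphi$ be a smooth probability density supported in $[-\rho,\rho]^m$, and define
\[
\tilde\pi(\sigma)=\int\pi(\sigma+o)\varphi(o)\,do,\qquad\sigma\in\mathcal U=(2\rho,1-2\rho)^m.
\]
Fix $\rho>0$ so small that the pair and the triangle lie in $\mathcal U$ and both defects persist for $\tilde\pi$. A smooth map on a convex open set is monotone if its Jacobian is everywhere positive semidefinite. It is a gradient if its Jacobian is everywhere symmetric. Hence there are $a,b\in\mathcal U$ and vectors $v_0,v_1,v_2$ such that, with $M=D\tilde\pi(b)$,
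\[
v_0^\top D\tilde\pi(a)v_0=-1,\qquad v_1^\top Mv_2-v_2^\top Mv_1=1.
\]
Since $\pi$ is not identically zero, there are also an interior point $c_*$ and a vector $v_*$ with $\ip{\pi(c_*)}{v_*}=1$.

\textit{Step 2: a one-way interaction.} Let $V_0=[v_1\ v_2]\in\R^{m\times2}$ and
\[
Q=\begin{pmatrix}-\kappa&0\\-1&-\kappa\end{pmatrix}.
\]
The matrix $V_0^\top MV_0-Q$ is symmetric. Fix $\kappa>0$ large enough to make it positive semidefinite, and write it as $g_1g_1^\top+g_2g_2^\top$ with $g_l\in\R^2$. Put $c_0=b$, $c_1=c_2=a$, and $V_l=v_0g_l^\top$ for $l=1,2$. Then
\begin{equation}
\label{eq:Q}
\sum_{l=0}^2V_l^\top D\tilde\pi(c_l)V_l=Q.
\end{equation}

\textit{Step 3: choice of the constants.} Put $\Gamma=(1+\kappa)/2$, and choose $\theta\in(0,1]$ with
\begin{equation}
\label{eq:theta}
2\Lambda^2(5+2\kappa)\sqrt\theta\le\alpha^2.
\end{equation}
Next choose $\delta>0$ so small that the following hold for all $\xi\in[-1,1]^2$ and $s\in[0,\Gamma]$. The entries of $\delta V_l\xi$ are at most $\rho/2$ in absolute value, $c_l\pm\delta V_l\xi\in\mathcal U$, $c_*+2\delta^2sv_*\in\setD$, and
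\begin{gather}
\Big|\frac1{2\delta}\sum_{l}V_l^\top\big[\tilde\pi(c_l+\delta V_l\xi)-\tilde\pi(c_l-\delta V_l\xi)\big]-Q\xi\Big|\le\frac\theta2,\notag\\
\Gamma\,\big|\ip{\pi(c_*+2\delta^2sv_*)}{v_*}-1\big|\le\theta.\label{eq:pay}
\end{gather}
This is possible by \eqref{eq:Q} and continuity.

By uniform continuity of $\pi$, the map $\tilde\pi$ is a uniform limit on $\mathcal U$ of averages $K^{-1}\sum_{j=1}^K\pi(\cdot+o_j)$ with $o_j\in[-\rho,\rho]^m$. To see this, take Riemann sums with rational weights and repeat points. Fix $K$ and $o_1,\dots,o_K$ so that
\[
q(\xi)=\frac1{2K\delta}\sum_{l,j}V_l^\top\big[\pi(c_l+o_j+\delta V_l\xi)-\pi(c_l+o_j-\delta V_l\xi)\big]
\]
satisfies
\begin{equation}
\label{eq:q}
|q(\xi)-Q\xi|\le\theta\qquad\forall\xi\in[-1,1]^2.
\end{equation}
Set $w=8K$, $\mu=2K\delta^2$ and $\eps_1=\mu\theta$. None of these depends on the network.

\textit{Step 4: the tasks.} A schedule of node $i$ has parameters $z\in[-1,1]^{\mathrm{in}(i)}$, $y\in[-1,1]^{\mathrm{out}(i)}$ and $s\in[0,\Gamma]$. Label $6K$ of the slots of each wire $e$ by the triples $(l,j,\pm)$. In such a slot the sender and the receiver place, respectively, the loads
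\[
\tfrac12(c_l+o_j)\pm\delta V_l\begin{pmatrix}y_e\\0\end{pmatrix}
\qquad\text{and}\qquad
\tfrac12(c_l+o_j)\pm\delta V_l\begin{pmatrix}0\\z_e\end{pmatrix}.
\]
Both lie in $[0,\frac12]^m$. Their sum is $c_l+o_j\pm\delta V_l\xi_e$, where $\xi_e=(y_e,z_e)^\top$.

Of the remaining slots of the wire, $K$ are reserved for each endpoint. In each of its $Kn_i$ reserved slots, node $i$ places the load $c_*+2\delta^2sv_*$. All other loads are zero. The schedule is an affine function of $(z,y,s)$, which is injective because $v_1,v_2,v_*\ne0$.

Let $X_i$ be the image under this function of the set $Y_i$ defined by
\begin{align*}
C_i&=\conv\big\{(\zeta,F_i(\zeta),\tfrac12|\zeta|^2):\ \zeta\in[-1,1]^{\mathrm{in}(i)}\big\},\\
Y_i&=\big\{(z,y,s):\ s\le\Gamma,\ \ \exists u:\ (z,y,u)\in C_i,\ \ u+\tfrac\kappa2(|z|^2+|y|^2)\le n_is\big\}.
\end{align*}
On $C_i$ we have $0\le u+\frac\kappa2(|z|^2+|y|^2)\le\Gamma n_i$. Thus $Y_i$ is nonempty, compact and convex, and properties (i) and (ii) hold. The quadratic coordinate of $C_i$ will make the node imitate its incoming signals, as in the imitation games used by \citet{RW}.

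\textit{Step 5: the cost of a deviation.} Fix a profile. Let $(z,y,s)$ be the parameters of node $i$, and let $v$ be the vector of signals on its incoming wires. Consider the cost, at the prices of the profile, of another point $(z',y',s')\in Y_i$.

Up to terms independent of $(z',y',s')$, an outgoing wire contributes $\mu q_1(\xi_e)y_e'$ and an incoming wire contributes $\mu q_2(\xi_e)z_e'$. The reserved slots contribute $\mu n_is'\ip{\pi(c_*+2\delta^2sv_*)}{v_*}$. By \eqref{eq:pay} and \eqref{eq:q}, the sum of these terms divided by $\mu$ is within $2\theta n_i$ of
\[
\ell(z',y',s')=n_is'-\ip{v+\kappa z}{z'}-\kappa\ip{y}{y'}.
\]
Hence $r_i(x)\le\eps_1n_i$ implies
\begin{equation}
\label{eq:ell}
\ell(z,y,s)-\ell(z',y',s')\le5\theta n_i\qquad\forall(z',y',s')\in Y_i.
\end{equation}

\textit{Step 6: the node evaluates $F_i$.} Take $u$ as in the definition of $Y_i$ for the point $(z,y,s)$. There is a finitely supported random vector $\zeta$ with $z=\mathbb E\zeta$, $y=\mathbb EF_i(\zeta)$ and $u=\frac12\mathbb E|\zeta|^2$. Put
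\[
\Delta=\tfrac12\mathbb E|\zeta-v|^2=u-\ip vz+\tfrac12|v|^2,
\qquad
\ell_0=-\tfrac12|v|^2-\tfrac\kappa2(|z|^2+|y|^2).
\]
The constraint on $s$ gives $\ell(z,y,s)\ge\ell_0+\Delta$.

With $\tau=\sqrt\theta$, consider the deviation
\begin{gather*}
(z',y',u')=(1-\tau)(z,y,u)+\tau\big(v,F_i(v),\tfrac12|v|^2\big),\\
n_is'=u'+\tfrac\kappa2(|z'|^2+|y'|^2).
\end{gather*}
Then $(z',y',s')\in Y_i$, and completing the squares gives
\begin{align*}
\ell(z',y',s')&=\ell_0+(1-\tau)\Delta+\tfrac\kappa2\big(|z'-z|^2+|y'-y|^2\big)\\
&\le\ell_0+(1-\tau)\Delta+2\kappa\tau^2n_i.
\end{align*}
By \eqref{eq:ell}, $\tau\Delta\le(5+2\kappa)\theta n_i$. Finally, Jensen's inequality and \eqref{eq:theta} yield
\[
|y-F_i(v)|^2\le\mathbb E|F_i(\zeta)-F_i(v)|^2\le2\Lambda^2\Delta\le\alpha^2n_i,
\]
which is (iii).\qed

\section{Proof of Proposition \ref{prop:sharp}.}
\label{app:sharp}
The example is a chain with two stable states. The front between them can be translated freely, as in the maps of \citet{McMillan}, and slowly increasing weights push it towards the past. The comparison argument follows \citet{Fife} and the sliding method of \citet{BN}.

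\textit{The price map:} Let
\[
f(u)=\frac{2u(1-u^2)}{9-u^2},\qquad U(s)=\tanh(\beta s),\qquad\tanh\beta=\tfrac13.
\]
The addition formula for $\tanh$ gives
\begin{equation}
\label{eq:front}
U(s+1)-2U(s)+U(s-1)+f(U(s))=0\qquad\forall s\in\R.
\end{equation}
On $[0,1]^3$ use the coordinates $u=4\sigma_1-2$, $v=4\sigma_2-2$ and $a=1+\sigma_3$. Let $\pi$ be the gradient with respect to $\sigma$ of
\[
\Phi=a\Big(\tfrac12(u-v)^2-\int_0^uf\Big).
\]

\textit{The streams:} Fix $n\ge1$. For $j=1,\dots,n+1$, task $j$ is released at time $j-1$ and has a parameter $u_j$. This is free in $[-2,2]$ for $j\le n$, while $u_{n+1}=b\in\{-1,1\}$ is fixed. If $j\le n$, the task places the load $((u_j+2)/4,0,j/n)$ in slot $j$. If $j\ge2$, it places $(0,(u_j+2)/4,0)$ in slot $j-1$. Slot $j\in\{1,\dots,n\}$ then has coordinates $(u_j,u_{j+1},a_j)$, with $a_j=1+j/n$.

At given prices, the cost of task $j\le n$ is affine in its parameter, with slope $-a_j\Psi_j(u)$, where
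\[
\Psi_j(u)=u_{j+1}-u_j-(1-\gamma_j)(u_j-u_{j-1})+f(u_j).
\]
Here $\gamma_1=1$, and $\gamma_j=1-a_{j-1}/a_j\in[\frac1{2n},1]$ for $j\ge2$. The function $\Psi_j$ is nondecreasing in $u_{j-1}$ and $u_{j+1}$. A task with $u_j\le1$ can raise its parameter by $1$. Every $\eps$-equilibrium therefore satisfies
\begin{equation}
\label{eq:force}
u_j\le1\quad\Longrightarrow\quad\Psi_j(u)\le\eps.
\end{equation}

\textit{A family of lower barriers:} There is $c_1\in(0,1)$, independent of $n$, such that $h=c_1/n$ satisfies
\begin{gather}
f(u)\ge h/4\qquad\forall u\in[-2,-1-h],\label{eq:bar1}\\
f(U(s)-h)-f(U(s))+\frac{U(s)-U(s-1)}{2n}\ge\frac h4\qquad\forall s\in\R.\label{eq:bar2}
\end{gather}
Indeed, $f(\pm1)=0$, $f'(\pm1)=-1/2$, and $f>0$ on $[-2,-1)$. This gives \eqref{eq:bar1} for small $c_1$.

For \eqref{eq:bar2}, choose $\nu\in(0,\frac12)$ with $f'\le-1/4$ within distance $2\nu$ of $\pm1$, and require $c_1\le\nu$. If $|U(s)|\ge1-\nu$, then $f(U(s)-h)-f(U(s))\ge h/4$. Otherwise $s$ lies in a fixed compact set, on which $U(s)-U(s-1)\ge c_2>0$. The left side is then at least $c_2/(2n)-h\max_{[-2,2]}|f'|$, which exceeds $h/4$ for small $c_1$.

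By \eqref{eq:front} and \eqref{eq:bar2}, the sequence $u^s_j=U(j+s)-h$ satisfies $\Psi_j(u^s)\ge h/4$ for all $j\le n$ and $s\in\R$.

\textit{Sliding:} Let $\eps<h/4$ and $b=1$, and let $u$ be an $\eps$-equilibrium. If $\min_ju_j\le-1-h$, then a minimizing index has $\Psi_j(u)\ge f(u_j)\ge h/4$, contradicting \eqref{eq:force}. Hence $u_j>u_j^s$ for all $j$ when $s$ is sufficiently negative.

Suppose that these strict inequalities fail for some $s$, and take the least such $s$. Then $u\ge u^s$, with equality at some index $j$. Since all entries of $u^s$ are below $1$, we have $j\le n$ and $u_j<1$. It follows that $\Psi_j(u)\ge\Psi_j(u^s)\ge h/4$, again contradicting \eqref{eq:force}. Letting $s\to\infty$ now gives $u_1\ge1-h>0$.

Since $f$ is odd, the same argument gives $u_1<0$ when $b=-1$. Task $1$ is released at time $0$, and the two streams first differ at time $n$. The horizon is therefore at least $n$ for every integer $n<c_1/(4\eps)$, which proves the claim with $c=c_1/4$.\qed

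\section{Proof of Proposition \ref{prop:protocol}.}
\label{app:protocol}
The methods are those of \citet{FW} and \citet{Bruck}. The point to check is that the number of rounds does not depend on $T$.

Write $[u,v]=\ip uv/T$ and $Z=\sum_iX_i$, so that $G(x)=\max_{v\in Z}[\pi(\sigma_x),\sigma_x-v]$. Let $P>0$ bound $|\pi|$ on $\setD$. Let $\omega_1$ be the modulus of continuity of $\pi$, and put $\psi(s)=\sqrt m\,\omega_1(s\sqrt m)$. If $\sigma,\sigma'\in\setD^T$ differ by at most $s$ in every entry, then
\[
\big|[\pi(\sigma)-\pi(\sigma'),v-v']\big|\le\psi(s)\qquad\forall v,v'\in\setD^T.
\]
Fix $s,\theta\in(0,1]$ with $\psi(s)\le\eps/8$ and $\psi(\theta)\le s\eps/8$.

In round $k$, each player holds some $x_i^k\in X_i$ and announces its entries rounded down to multiples of $\theta/N$. Let $p^k$ be the prices at the sum of the announced schedules, and let $\sigma^k=\sum_ix_i^k$. A round costs $O(NT\log2N)$ bits.

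\textit{Gradient case:} Each player finds a minimizer $v_i^k$ of $[p^k,\cdot]$ over $X_i$. It announces $[p^k,x_i^k-v_i^k]$, rounded down to a multiple of $\eps/(4N)$. If these numbers sum to at most $\eps/2$, the players stop, and $G(x^k)\le\eps/2+\eps/4+\psi(\theta)\le\eps$.

Otherwise they set $x_i^{k+1}=x_i^k+s(v_i^k-x_i^k)$. The quantity $T^{-1}\sum_t\Phi(\sigma^k(t))$ then decreases by at least $s(\eps/2-\psi(\theta)-\psi(s))\ge s\eps/4$. Its range has length at most $P\sqrt m$, so there are at most $1+4P\sqrt m/(s\eps)$ rounds.

\textit{Monotone case:} For $K$ rounds, let $x_i^{k+1}$ be the projection of $x_i^k-\gamma p^k$ onto $X_i$, with $\gamma=\sqrt{m/K}/P$. For $v_i\in X_i$,
\[
2\gamma\ip{p^k}{x_i^k-v_i}\le|x_i^k-v_i|^2-|x_i^{k+1}-v_i|^2+\gamma^2TP^2.
\]
Summing over $i$ and $k$, and using $\diam(X_i)^2\le mT$, gives
\[
\frac1K\sum_k[p^k,\sigma^k-v]\le NP\sqrt{m/K}\qquad\forall v\in Z.
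\]
Choose $K=O(N^2)$ so that the right side is at most $s\eps/8$. Each player outputs the average $\bar x_i$ of its $K$ schedules. With $\bar\sigma=\sum_i\bar x_i$, monotonicity gives
\[
[\pi(v),\bar\sigma-v]\le\frac1K\sum_k[\pi(\sigma^k),\sigma^k-v]\le\frac{s\eps}4\qquad\forall v\in Z.
\]
Apply this to $\bar\sigma+s(v-\bar\sigma)$ in place of $v$ and divide by $s$. It follows that $G(\bar x)\le\eps/4+\psi(s)\le\eps$.\qed

\end{document}
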